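# Metamorphosis as the Limit of Shape Alignment via Allen–Cahn Nonlinear Convection

Claude

*Autonomous unpublished manuscript*

## Abstract

Solano, Darbon and Younes compare shapes of different topology by steering an Allen–Cahn phase field with a smooth vector field and a normal velocity, the latter penalized in $L^p([0,1],L^r(\mathbb R^d))$. This paper studies what their discrepancy measures. The setting is $d\ge2$ and $p<\infty$, with $C^2$ vector fields, an $L^q$ end-point cost, and bounded open shapes whose boundaries have upper Minkowski dimension less than $d$.

Let $p\ge2$ and $2\le r<2d$. Let the diffusion tend to zero and the end-point weight tend slowly to infinity, with a reaction term of lower order. After an explicit normalization of the penalty, the discrepancy converges to the $p$-th power of a metamorphosis distance. This distance is finite between shapes of any topology and satisfies the triangle inequality.

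Two further results show that the range of exponents is optimal, except possibly at $r=2d$. At fixed diffusion, the discrepancy separates shapes if $\min(p,r)\ge2$ or $1/p+d/r\le1$, and vanishes identically otherwise. When it separates shapes, we find the order of the penalty that suppresses topological change as the diffusion vanishes, up to a logarithm if $r\ge2d$.

## 1 Introduction

Diffeomorphic shape analysis measures the difference between two shapes by the least energy of a flow carrying one onto the other. Large deformation diffeomorphic metric mapping, or LDDMM, turns this principle into a distance [19], but only within a topological class. For images, metamorphosis [14, 17] lifts the restriction by adding a source term to the transport equation. A related construction exists for varifolds [7].

For shapes, it is more natural to let the boundary move with a normal velocity $u$, as in level set methods, so that components can split and merge. Pricing this motion is delicate. Michor and Mumford [13] showed that the $L^2$ norm of the normal velocity on the boundary gives a distance that is identically zero.

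Solano, Darbon and Younes [16] regularize the level set equation by Allen–Cahn dynamics and penalize $u$ in a Lebesgue norm on the whole space. They prove that the state equation is well posed for $p>2$ and $r>dp/(p-2)$, and compute alignments in which the topology changes. They make no claim about the triangle inequality. They describe the unregularized equation as open, and they examine the balance between the two controls numerically.

Other work on controlled phase fields uses an additive forcing. This is the case for cell tracking [2] and for the Allen–Cahn action [8, 15], whose sharp-interface limits are integrals over moving surfaces. In the control of reaction fronts, it is known that an oscillating front can be cheaper than a smooth one [3].

This paper identifies the limit of the discrepancy of [16] when the diffusion is removed, for $2\le p<\infty$ and $2\le r<2d$, in the regime (7) below. The limit is a power of a true distance, and its topological part is a volume integral. The normal velocity acts on the *logarithm* of the phase field as a metamorphosis source proportional to $u^2$. The lower bound follows from a logarithmic change of variables of the kind used by Fleming [6]. Most of the work goes into attaining that bound with the same constant. This is done with a branching network of small moving balls, whose cost is negligible when $r<2d$.

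Section 2 gives the notation, two barrier lemmas and the main theorems. Section 3 studies the limiting control problem, and Section 4 proves convergence to it. Section 5 treats general exponents.

## 2 Main theorems

### 2.1 Summary of notation

Throughout, $d\ge2$, $1\le p,q<\infty$ and $1\le r\le\infty$. The norm of $L^p([0,1],L^r(\mathbb R^d))$ is $\|\cdot\|_{p,r}$. We write $\mathbb B(y,a)$ for an open ball and $\star$ for convolution in space.

Let $V$ be a Hilbert space continuously embedded in $C_0^2(\mathbb R^d,\mathbb R^d)$, and let $\mathcal V=L^p([0,1],V)$. The flow of $v\in\mathcal V$ is $\varphi_t=\varphi^v_t$, with Jacobian $J^v_t$. We use two standard facts [19, Chapter 7].

- The maps $\varphi_t^{\pm1}-\mathrm{id}$ are bounded in $C^2$ in terms of $\|v\|_{\mathcal V}$.
- If $v_n\to v$ in $\mathcal V$, or only weakly when $p\geq2$, then the flows and their Jacobians converge locally uniformly on $[0,1]\times\mathbb R^d$.

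A *shape* is a nonempty bounded open set $A$ such that, for some $C$ and $\alpha\in(0,1]$,
$$|\{\operatorname{dist}(\cdot,\partial A)<h\}|\le Ch^\alpha,\qquad 0<h\le1.$$
Bounded Lipschitz sets of any topology are shapes. Shapes that differ by a null set are identified.

Let $\sigma>0$, $\nu=\sigma^2/2$ and $W\ge0$. The state equation of [16] is
$$\partial_tf+v\cdot\nabla f=\nu\Delta f+I(f)+u|\nabla f|,\qquad I(\xi)=W\xi^2(\xi-1)^2(\xi-\tfrac12)\mathbf 1_{[0,1]}(\xi).\tag{1}$$
The function $I$ is $W$-Lipschitz and vanishes at $0$ and $1$.

A control $(u,v)$ is *admissible* if $u$ is bounded, $\|u\|_{p,r}<\infty$ and $v\in L^\infty([0,1],V)$. For such controls and integrable initial data with values in $[0,1]$, classical theory [11] gives a unique bounded solution. It takes values in $[0,1]$ and belongs to $C([0,1],L^1)$. For $t>0$, $\partial_tf$ and $D^2f$ are locally in every $L^s$ with $s<\infty$. The solution starting from $\mathbf 1_A$ is denoted $f_A^{u,v}$.

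### 2.2 Useful properties of subsolutions

Set
$$\mathcal Pw=\partial_tw+v\cdot\nabla w-\nu\Delta w+|u|\,|\nabla w|.$$
A *subsolution* in a region is a function $w:[0,1]\times\mathbb R^d\to[0,1]$, with the local regularity of $f$, such that $\mathcal Pw\le0$ a.e. in that region. By (1),
$$e^{-Wt}(1-f)\text{ is a subsolution where }u\ge0,\qquad e^{-Wt}f\text{ is a subsolution where }u\le0.\tag{2}$$

The difference $\mathcal Pw-\mathcal P\bar w$ is a linear parabolic operator with bounded coefficients applied to $w-\bar w$, so the comparison principle holds. It follows that a function with $\mathcal P\bar w\ge1$ in a backward neighborhood of $(t_*,x_*)$ cannot touch a subsolution from above at that point. To see this, compare $w$ with $\bar w-c(\delta^2-|x-x_*|^2-(t_*-t))$ on the set where the bracket is positive and $t\le t_*$, for small $c,\delta>0$.

**Lemma 1.** *Let $w$ be a subsolution in the sets $\varphi_t(\mathbb B(y,a))$, $t_0<t\le t_0+T$, with $w\le\eta$ on the initial set. Then, in these sets,*
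$$w(t,x)\le\eta+C\Big(\frac{|x-\varphi_t(y)|^2+\nu T}{a^2}\Big)^d,$$
*where $C$ depends only on $d$, $V$ and a bound for $\|v\|_{\mathcal V}$.*

*Proof.* The function $g=(|x-\varphi_t(y)|^2+\nu T)^d$ satisfies $\mathcal Pg\ge-c(t)g$, where $c(t)=2d\|Dv(t)\|_\infty+6d^2/T$. Hence $\eta+C'a^{-2d}g\exp\int_{t_0}^tc$ is a supersolution. It is at least $1$ on the lateral boundary if $C'$ is large. ∎

Suppose that $\mathbb B(y,a)$ misses $\partial A$ and that $u(t)=0$ on $\varphi_t(\mathbb B(y,a))$ for all $t$. Then the lemma gives
$$|f_A^{u,v}(1,\varphi_1(y))-\mathbf 1_A(y)|\le Ce^W(\sigma/a)^{2d}.\tag{3}$$
Integrating over dyadic layers around $\partial A$, we obtain, for $\sigma\le1$,
$$\|f_A^{0,v}(1)-\mathbf 1_{\varphi_1(A)}\|_{L^1}\le Ce^W\sigma^\alpha.\tag{4}$$

The next lemma shows that a moving ball can carry a small value of $w$ from one place to another. Moving localized drifts serve a related purpose in [1].

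**Lemma 2.** *Let $x(t)$ and $a(t)>0$ be Lipschitz on $[t_0,t_1]$, and let $m\ge1$. Suppose that, in the balls $\mathbb B(x(t),a(t))$, the function $w$ is a subsolution bounded by a constant $\omega$, and*
$$|u(t,x)|\ge|\dot x(t)-v(t,x)|+|\dot a(t)|+2\nu(m+d)/a(t).$$
*If $w\le\eta$ on the initial ball, then for $|x-x(t)|\le a(t)/2$,*
$$w(t,x)\le\eta+4d\,\omega\,e^{-m/2}\Big(1+\int_{t_0}^{t_1}\nu a^{-2}\Big).$$

*Proof.* Let $\xi=(x-x(t))/a(t)$ and $G=e^{m(|\xi|^2-1)}$. We have $|\nabla G|=2mG|\xi|/a$ and $\Delta G=2mG(d+2m|\xi|^2)/a^2$. For $|\xi|\le1$, the assumption on $u$ gives
$$\mathcal PG\ge\frac{2md\nu}{a^2}\,G\,(2|\xi|-1)\ge-\frac{2md\nu}{a^2}e^{-3m/4}\ge-\frac{4d\nu}{a^2}e^{-m/2}.$$
Compare $w$ with $\eta+\omega\big(G+4de^{-m/2}\int_{t_0}^t\nu a^{-2}\big)$, and use $G\le e^{-3m/4}$ for $|\xi|\le1/2$. ∎

### 2.3 Main results

**Definition 1.** For shapes $A,B$ and parameters $C_{\rm top}>0$ and $M\ge0$, the discrepancy $\rho_\sigma(A,B)$ is the infimum over admissible controls of
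$$E(u,v)=C_{\rm top}\|u\|_{p,r}^p+\|v\|_{\mathcal V}^p+e^{qM}\|f_A^{u,v}(1)-f_B^{0,0}(1)\|_{L^q}^q.\tag{5}$$
Thus $e^{-M}$ is the accuracy required at the end point.

For $p,r\ge2$ and $\Lambda>0$, the metamorphosis distance is given by
$$\mathcal D(A,B)^p=\inf_{v,z}\int_0^1\Big(\|v(t)\|_V^p+\Lambda\|z(t)\|_{L^{r/2}}^{p/2}\Big)dt,\tag{6}$$
subject to $\partial_t\psi+v\cdot\nabla\psi=z$, $\psi(0)=\mathbf 1_A$ and $\psi(1)=\mathbf 1_B$. The constraint means that $\mathbf 1_B\circ\varphi_1-\mathbf 1_A=\int_0^1z(t)\circ\varphi_t\,dt$.

**Theorem 1.** *Let $2\le p<\infty$, $2\le r<2d$ and $\Lambda>0$. Then $\mathcal D$ is a finite distance on the set of shapes. Let $\sigma\to0$, and let the other parameters depend on $\sigma$ in such a way that*
$$M\to\infty,\qquad M=o(|\log\sigma|),\qquad W=o(M),\qquad C_{\rm top}(2\sigma^2M)^{p/2}\to\Lambda.\tag{7}$$
*Then, for all shapes $A$ and $B$,*
$$\rho_\sigma(A,B)\to\mathcal D(A,B)^p.$$
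*Moreover, if $E(u_\sigma,v_\sigma)-\rho_\sigma(A,B)\to0$, then a subsequence of $v_\sigma$ converges in $\mathcal V$ to a vector field that is optimal in (6), once the infimum over $z$ has been taken.*

The other two theorems concern the condition
$$\min(p,r)\ge2\qquad\text{or}\qquad\frac1p+\frac dr\le1.\tag{8}$$

**Theorem 2.** *Fix $\sigma$, $W$, $M$ and $C_{\rm top}$. If (8) holds, then $\rho_\sigma(A,B)>0$ for all distinct shapes. If (8) fails, then $\rho_\sigma(A,B)=0$ for all shapes.*

**Theorem 3.** *Assume (8) and set $\gamma=\min(1,2d/r)$. Fix $W$, $M$ and two shapes $A,B$, and let $\sigma\to0$.*

*(i) If $C_{\rm top}\sigma^{p\gamma}\to\infty$, then $\rho_\sigma(A,B)$ converges to the LDDMM value*
$$\inf_{v\in\mathcal V}\big(\|v\|_{\mathcal V}^p+e^{qM}|\varphi_1^v(A)\triangle B|\big).$$

*(ii) If $r<2d$ and $C_{\rm top}\sigma^{p}\to0$, or if $r\ge2d$ and $C_{\rm top}\sigma^{p\gamma}|\log\sigma|^{2p}\to0$, then $\rho_\sigma(A,B)\to0$.*

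Some comments on these statements follow.

**1.** Problem (5) is that of [16] with a particular end-point cost. That paper allows a general cost, and suggests a $W^{1,r^*}$ norm for computations, where $r^*=r/(r-1)$. We use $L^q$ because the states become discontinuous as $\sigma\to0$. We also ask for one more derivative on $V$.

For the exponents of [16] and $q\ge r^*$, restricting to bounded controls does not change the infimum. Such controls are dense, and the fixed point constructed there depends continuously on $(u,v)$.

**2.** Theorems 2 and 3 cover all the exponents of [16] with $p<\infty$. Theorem 1 covers those with $p>4$ and $dp/(p-2)<r<2d$. It also covers exponents outside their range, including the quadratic cost.

**3.** For $p=r=2$, minimizing over $z$ gives
$$\mathcal D(A,B)^2=\min_v\Big(\|v\|_{\mathcal V}^2+\Lambda\int_{A\triangle\varphi_1^{-1}(B)}\min_tJ_t^v(y)\,dy\Big).$$
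Material that the diffeomorphism fails to match is charged by its volume, at the moment when it is most compressed. For $p=r=4$, which Theorem 1 allows when $d\ge3$, the penalty on $z$ is the $L^2$ penalty of image metamorphosis [14, 17].

**4.** The range of exponents in Theorem 1 is optimal, except possibly at $r=2d$. If $r\le2d$ and $\min(p,r)<2$, then (8) fails and $\rho_\sigma=0$.

Suppose instead that $r>2d$ and (8) holds, and take (7) with $W$ fixed. Since $\rho_\sigma$ increases with $M$, Theorem 3(i) bounds $\liminf\rho_\sigma(A,B)$ from below, for $A\ne B$, by a positive number independent of $\Lambda$. The value in (6) tends to zero with $\Lambda$, so it cannot be the limit.

**5.** If $r<\infty$ and $C_{\rm top}$, $M$ and $W$ are fixed, Theorems 2 and 3 show that $\rho_\sigma\to0$. The diffusion therefore cannot be removed without rescaling the penalty.

## 3 The limiting optimal control problem

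Let $2\le p,r<\infty$. In the Lagrangian variable $\zeta(t)=z(t)\circ\varphi_t$, define
$$\|\zeta\|_v=\Big(\int_0^1\Big(\int|\zeta|^{r/2}J^v_t\,dy\Big)^{p/r}dt\Big)^{2/p},\qquad\mathcal N_v(\mu)=\inf\Big\{\|\zeta\|_v:\int_0^1\zeta\,dt=\mu\Big\}.$$
The choice $\zeta=\mu$ and Minkowski's inequality show that $\mathcal N_v$ is a norm equivalent to that of $L^{r/2}$. If $|\mu'|\le|\mu|$, multiplying $\zeta$ by $\mu'/\mu$, with $0/0=0$, shows that $\mathcal N_v(\mu')\le\mathcal N_v(\mu)$. It also shows that $\zeta$ may be taken to vanish where $\mu$ does.

With $\mu_v=\mathbf 1_B\circ\varphi_1^v-\mathbf 1_A$, we have
$$\mathcal D(A,B)^p=\inf_v\mathcal F(v),\qquad\mathcal F(v)=\|v\|_{\mathcal V}^p+\Lambda\,\mathcal N_v(\mu_v)^{p/2}.$$

**Proposition 1.** *The functional $\mathcal F$ is continuous on $\mathcal V$ and has a minimizer, and $\mathcal D$ is a finite distance.*

*Proof.* Let $v_n\rightharpoonup v$. Since $|\partial B|=0$, the functions $\mu_{v_n}$ converge to $\mu_v$ a.e. They are supported in a fixed ball, on which the Jacobians converge uniformly. Hence $\mathcal N_{v_n}(\mu_{v_n})\to\mathcal N_v(\mu_v)$. This gives continuity and, by weak compactness, a minimizer.

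If $\mathcal D(A,B)=0$, the minimizer is $v=0$ and $\mu_0=0$, so $A=B$. The choice $v=0$ gives $\mathcal D(A,B)^p\le\Lambda|A\triangle B|^{p/r}$. Time reversal gives symmetry.

Running a path on an interval of length $s\le1$ multiplies the two terms in (6) by $s^{1-p}$ and by $s^{1-p/2}\le s^{1-p}$. Concatenating two paths therefore gives
$$\mathcal D(A,C)^p\le s^{1-p}\mathcal D(A,B)^p+(1-s)^{1-p}\mathcal D(B,C)^p.$$
The infimum of the right-hand side over $s$ is $(\mathcal D(A,B)+\mathcal D(B,C))^p$. ∎

## 4 Convergence to the metamorphosis distance

The proof of Theorem 1 has three steps.

1. Bound the cost of any control from below, using the logarithm of the phase field.
2. Construct a control that makes a subsolution decay at the rate allowed by this bound.
3. Apply the construction to both phases, on two disjoint connected sets.

### Lower bound

**Proposition 2.** *Assume $2\le p,r<\infty$ and (7). If $E(u_\sigma,v_\sigma)$ is bounded and $v_\sigma\rightharpoonup v$ along a sequence $\sigma\to0$, then*
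$$\liminf C_{\rm top}\|u_\sigma\|_{p,r}^p\ge\Lambda\,\mathcal N_v(\mu_v)^{p/2}.$$

*Proof.* Write $f=f_A^{u_\sigma,v_\sigma}$ and $\zeta_\sigma(t)=u_\sigma(t)^2\circ\varphi_t^{v_\sigma}/(4\nu M)$. Then
$$C_{\rm top}\|u_\sigma\|_{p,r}^p=(\Lambda+o(1))\|\zeta_\sigma\|_{v_\sigma}^{p/2}.$$
Let $g$ be either $1-f$ or $f$, and set $\psi=-M^{-1}\log(g+e^{-M})$. For $M\ge1$ we have $|\psi|\le1$. Since $|I(f)|\le Wg$,
$$\partial_t\psi+v_\sigma\cdot\nabla\psi\le\nu\Delta\psi-\nu M|\nabla\psi|^2+|u_\sigma||\nabla\psi|+W/M.\tag{9}$$

Fix $\xi_0\in C_c^\infty$ and define $\xi(t)\circ\varphi_t^{v_\sigma}=\xi_0\,(J_t^{v_\sigma})^{-1/2}$. These functions are bounded in $C^1$ and supported in a fixed ball. Multiply (9) by $\xi^2$ and integrate by parts, using
$$2|\xi||\nabla\xi||\nabla\psi|\le\xi^2|\nabla\psi|^2+|\nabla\xi|^2,\qquad|u_\sigma||\nabla\psi|-\nu(M-1)|\nabla\psi|^2\le\frac{u_\sigma^2}{4\nu(M-1)}.$$
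The result is
$$\int\big(\psi(1)\circ\varphi_1^{v_\sigma}-\psi(0)\big)\xi_0^2\le\frac M{M-1}\int_0^1\!\!\int\zeta_\sigma\xi_0^2+O(\nu+W/M).$$

The energy bound and (4) give $\|f(1)-\mathbf 1_B\|_{L^q}\le Ce^{-M}$. Thus $|f(1)-\mathbf 1_B|\le Me^{-M}$ outside a set of measure $O(M^{-q})$. For $g=1-f$, it follows that $\psi(0)\to\mathbf 1_A$ and $\psi(1)\to\mathbf 1_B$ locally in measure. For $g=f$, the limits are $1-\mathbf 1_A$ and $1-\mathbf 1_B$. The two choices together yield
$$\Big|\int\mu_v\xi_0^2\Big|\le\liminf\int_0^1\!\!\int\zeta_\sigma\xi_0^2.$$

Take for $\xi_0^2$ the translates of an even mollifier $\chi_\epsilon$, supported in $\mathbb B(0,\epsilon)$, that is the square of a smooth function. Then $g_\sigma=\int_0^1\chi_\epsilon\star\zeta_\sigma\,dt$ satisfies $\liminf g_\sigma\ge|\chi_\epsilon\star\mu_v|$ at every point. By dominated convergence,
$$\min(g_\sigma,|\chi_\epsilon\star\mu_v|)\to|\chi_\epsilon\star\mu_v|\quad\text{in }L^{r/2}.$$
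Let $O$ be a ball containing the supports of $\chi_\epsilon\star\mu_v$ for $\epsilon\le1$. Monotonicity of $\mathcal N_v$, Jensen's inequality and the convergence of the Jacobians give
$$\mathcal N_v(\chi_\epsilon\star\mu_v)\le\liminf\|\mathbf 1_O\,(\chi_\epsilon\star\zeta_\sigma)\|_v\le c_\epsilon^{2/r}\liminf\|\zeta_\sigma\|_{v_\sigma},$$
where $c_\epsilon=\sup\{J_t^v(y)/J_t^v(y'):t\in[0,1],\ y\in O,\ |y-y'|\le\epsilon\}$. As $\epsilon\to0$, we have $c_\epsilon\to1$ and $\chi_\epsilon\star\mu_v\to\mu_v$ in $L^{r/2}$. ∎

### A control with the optimal rate

Inequality (9) suggests that a speed $2\sqrt{\nu M}\,k$ can make a subsolution decay at rate at most $Mk^2$. Equality requires the logarithm of the subsolution to have slope $k/\ell$, where
$$\ell=\sqrt{\nu/M}.$$
We maintain this slope with a sawtooth profile. Its valleys are kept low by balls sent repeatedly from a place where the subsolution is almost zero. The balls follow a dyadic tree, as in branched transport [18]. After their first stage they travel inside the valleys, which keeps their losses independent of the height of the teeth.

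**Proposition 3.** *Fix $v\in L^\infty([0,1],V)$, $k_0\ge1$ and $\epsilon\in(0,1)$. There is $M_0$ with the following property. Let $M\ge M_0$ and $h\in(0,1]$ depend on $\sigma$, with $e^M/h=\sigma^{-o(1)}$. For each $\sigma$, suppose given:*

- *a compact set $K\subset\mathbb B(0,k_0)$, each point of which is joined to a point $y_*\in K$ by a path in $K$ of length at most $k_0$;*
- *a Lipschitz function $k(t,y)$, zero for $y\notin K$, with $0\le k\le k_0$, $|\partial_tk|\le k_0$ and $|\nabla k|\le k_0/h$.*

*Let $\Omega=\{(t,\varphi_t(y)):\operatorname{dist}(y,K)<h\}$. For small $\sigma$ there is a bounded function $u_0\ge0$, zero outside $\Omega$, with these two properties.*

*(i) For a.e. $t$, the $L^r$ norm of $u_0(t)-2\sqrt{\nu M}\,k(t)\circ\varphi_t^{-1}$ is at most $\epsilon\sqrt{\nu M}$ if $r<2d$. It is at most $C\sigma^{2d/r}|\log\sigma|^2$ if $r\ge2d$ and $M,h$ are fixed.*

*(ii) If $|u|=u_0$ in $\Omega$, and $w$ is a subsolution in $\Omega$ with $w(0)=0$ on $\mathbb B(y_*,h)$, then for all $y$,*
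$$w(1,\varphi_1(y))\le\exp\Big(6\epsilon M-M\int_0^1k(t,y)^2dt\Big).$$

*Proof.* Let $\beta\ge1$ bound $\|Dv(t)\|_\infty$ and the Lipschitz constants of $\varphi_t^{\pm1}$. Set
$$R=2dk_0/\epsilon,\qquad C_1=\exp\big(1+2k_0^2+2k_0(8R+\beta)\big),$$
and choose $m\ge1$ with $20dC_1e^{-m/2}\le1/2$. We will next choose a power of two $N$, then $M_0$, and finally take $\sigma$ small. Note that $\nu=M\ell^2$ and $\sqrt{\nu M}=M\ell$.

**The tree.** Define $n$ by $h/(2M^2)<2^n\ell\le h/M^2$, so that $2^n=\sigma^{-1+o(1)}$. Let
$$\Gamma=\{y\in\ell\mathbb Z^d:\ y_i\in N\ell\mathbb Z\text{ for some }i\}.$$
Let $\pi_j$ round every coordinate down to a multiple of $2^j\ell$. It maps $\Gamma$ into itself.

For each $y\in\Gamma\cap K$ and each $s\in\{0,1/M,2/M,\dots\}$, we define a route $y(t)$ in stages $j=n+1,n,\dots,0$. Stage $j\ge1$ occupies the interval $[s+\frac1{M(j+1)},s+\frac1{Mj}]$, and stage $0$ occupies $[s+\frac1M,s+\frac2M]$. The speed is constant in each stage, and times after $1$ are discarded.

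- Stage $n+1$ goes from $y_*$ to $\pi_ny$. It follows a path in $K$ of length at most $k_0$, and then a segment of length at most $d2^n\ell$. This path is chosen to depend only on $\pi_ny$.
- Stage $j$, for $1\le j\le n$, goes from $\pi_jy$ to $\pi_{j-1}y$. It changes one coordinate at a time, in a fixed order.
- Stage $0$ stays at $y$.

In the stages $j\le n$, some coordinate of $y(t)$ always lies in $N\ell\mathbb Z$. Indeed, if $2^j\le N$, a coordinate $y_i\in N\ell\mathbb Z$ does not move. If $2^j>N$, all the resting coordinates lie in $N\ell\mathbb Z$, and there is at least one since $d\ge2$. Rounding down the moving coordinate gives
$$y'\in\Gamma\quad\text{with}\quad|y'-y(t)|\le\ell,\quad|y'-y|\le d2^n\ell.\tag{10}$$

**The control.** In stage $j$, place a ball at $\varphi_t(y(t))$ whose radius grows linearly from $a_j=2^{1-j}R\ell$ to $4a_j$. Its final radius is twice the initial radius of the next stage. The stage lasts between $1/(M(j+1)^2)$ and $1/M$.

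On this ball, $|\dot x-v|\le\beta|\dot y|+4\beta a_j$. The requirement of Lemma 2, with $m+4j$ in place of $m$, is therefore met by the speeds
$$U_j=C_2M\ell\,2^j(j+1)^2\quad(j\le n),\qquad U_{n+1}=C_2M(n+2)^2,$$
where $C_2$ depends only on $d,\beta,k_0,\epsilon$.

Let $u_0(t,x)$ be the maximum of $2M\ell\,k(t,\varphi_t^{-1}(x))$ and of the speeds of all balls containing $x$ at time $t$. The routes stay within $dh/M^2$ of $K$, and $\ell=o(h)$. Hence all the balls lie in $\Omega$ when $M_0$ is large and $\sigma$ is small.

**Proof of (i).** For given $s$ and $1\le j\le n$, the ball of stage $j$ depends only on $\pi_{j-1}y\in\Gamma\cap2^{j-1}\ell\mathbb Z^d$. There are thus at most $C(2^j\ell)^{-d}\min(1,2^j/N)$ distinct balls, and the same count holds for $j=0$. Each has volume at most $C(2^{-j}\ell)^d$. The contribution of stage $j\le n$ to the $L^r$ norm is at most
$$CM\ell\,(j+1)^2\,2^{j(1-2d/r)}\min(1,2^j/N)^{1/r},\tag{11}$$
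with $C$ independent of $N$, $M$ and $\sigma$. Stage $n+1$ contributes at most $CM(n+2)^22^{-2nd/r}$. At almost every time, at most two stages are active.

Let $r<2d$. The supremum over $j$ of (11), divided by $M\ell$, tends to zero as $N\to\infty$. Fix $N$ so that it is at most $\epsilon/2$. The contribution of stage $n+1$ is $\sigma^{2d/r-o(1)}=o(M\ell)$, which proves the first bound.

If $r\ge2d$, take $N=1$. For fixed $M$ and $h$, the number $2^n$ is comparable to $1/\sigma$, and the second bound follows.

**Proof of (ii).** Define
$$\theta(t,y)=M\Big(\epsilon+4\epsilon t-\int_0^tk(t',y)^2dt'\Big),\qquad\phi_y(t,x)=\theta(t,y)+(k(t,y)+\epsilon)\frac{|x-\varphi_t(y)|}\ell.$$
If $M_0\ge2dk_0^2$, then
$$|\theta(t,y)-\theta(t,y')|\le1\quad\text{whenever }|y-y'|\le d2^n\ell.\tag{12}$$

We claim that $w<e^{\phi_y}$ on $(0,1]\times\mathbb R^d$ for every $y\in\Gamma$. Every point $y_0$ lies within $dN\ell$ of $\Gamma$. The claim and (12) therefore give
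$$w(1,\varphi_1(y_0))\le\exp\big(\theta(1,y_0)+1+2k_0d\beta N\big),$$
which implies (ii) for large $M_0$.

We have $\phi_y>0$ unless $y\in K$, $t\ge\epsilon/k_0^2$ and $|x-\varphi_t(y)|\le Mk_0^2\ell/\epsilon$. These conditions define a finite family of compact sets, and $w\le1$. So if the claim fails, there is a first time $t_*\ge\epsilon/k_0^2$ at which $w(t_*,x_*)=e^{\phi_y(t_*,x_*)}$ for some $y\in\Gamma\cap K$ and some $x_*$. Then
$$w\le e^{\phi_{y'}}\quad\text{for all }y'\in\Gamma\text{ and }t\le t_*.\tag{13}$$

Set $\delta=|x_*-\varphi_{t_*}(y)|/\ell$, and choose $y'\in\Gamma$ with $|x_*-\varphi_{t_*}(y')|\le d\beta N\ell$. Since $|y-y'|=O(M\ell)=o(2^n\ell)$, estimate (12) applies. The inequality $\phi_y\le\phi_{y'}$ at $(t_*,x_*)$ then gives
$$\delta\le C_3:=(1+2k_0d\beta N)/\epsilon.$$
This constant does not depend on $M$.

*Contact on a slope: $\delta>R$.* A small backward neighborhood of $(t_*,x_*)$ lies in $\Omega$ and satisfies $R<|x-\varphi_t(y)|/\ell<2C_3$. Write $k=k(t,y)$. In this neighborhood, $|u|\ge2M\ell(k-o(1))$ and
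$$\begin{aligned}
(\partial_t+v\cdot\nabla)\phi_y&\ge M(4\epsilon-k^2)-6\beta k_0C_3,\\
|\nabla\phi_y|&=(k+\epsilon)/\ell,\\
\nu\Delta\phi_y&\le M(k+\epsilon)(d-1)/R\le M\epsilon.
\end{aligned}$$
Consequently,
$$\begin{aligned}
e^{-\phi_y}\mathcal Pe^{\phi_y}&\ge M\big(3\epsilon-k^2-(k+\epsilon)^2+2k(k+\epsilon)-o(1)\big)-6\beta k_0C_3\\
&=M(3\epsilon-\epsilon^2-o(1))-6\beta k_0C_3.
\end{aligned}$$
This is at least $1$ for large $M_0$ and small $\sigma$. So $\mathcal Pe^{\phi_y}$ has a positive lower bound near the contact point, and the touching argument of Section 2.2 excludes contact.

*Contact in a valley: $\delta\le R$.* We may assume $1/M_0\le\epsilon/k_0^2$. Choose $s$ with $t_*\in[s+1/M,s+2/M]$, and follow the corresponding route to $y$. Put $\theta_*=\theta(t_*,y)$.

For $s\le t\le t_*$ we have $\theta(t,y)\le\theta_*+2k_0^2$. In a stage $j\le n$, every point of the ball is within $(8R+\beta)\ell$ of $\varphi_t(y')$, where $y'$ is given by (10). By (12) and (13), $w\le C_1e^{\theta_*}$ on these balls up to time $t_*$.

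On the initial ball of stage $n+1$, Lemma 1 gives $w\le C(\sigma/h)^{2d}$. Now apply Lemma 2 to each stage in turn, with $\omega=1$ for stage $n+1$ and $\omega=C_1e^{\theta_*}$ afterwards. In stage $j$ we have $\int\nu a^{-2}\le4^j$. Since $x_*$ lies within half the radius of the last ball from its center,
$$w(t_*,x_*)\le C(\sigma/h)^{2d}+8d\Big(\frac4{e^2}\Big)^{n+1}+8dC_1e^{\theta_*}e^{-m/2}\sum_{j\ge0}\Big(\frac4{e^2}\Big)^j.$$
The last term is at most $e^{\theta_*}/2$, by the choice of $m$. The first two are $O(\sigma^{1/2})$, whereas $e^{\theta_*}\ge e^{-k_0^2M}=\sigma^{o(1)}$. Thus $w(t_*,x_*)<e^{\theta_*}\le e^{\phi_y(t_*,x_*)}$, a contradiction. ∎

### Upper bound

Fix $v\in L^\infty([0,1],V)$ and $\epsilon\in(0,1)$, and set
$$S_+=\varphi_1^{-1}(B)\setminus A,\qquad S_-=A\setminus\varphi_1^{-1}(B),\qquad S=S_+\cup S_-.$$
Let $k\ge0$ be smooth, with $\int_0^1k^2dt\ge1+7\epsilon$ on $S$. Let $M$ be large, with $M=o(|\log\sigma|)$. We must raise $f$ on $S_+$ and lower it on $S_-$. To connect each of these sets without crossing the other, we use two interlocking combs.

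Choose an integer $b$ with $A\cup\varphi_1^{-1}(B)\subset(-b,b)^d$, and an exponent $\alpha$ valid for both shapes. Put $\delta=1/\lceil e^{2qM/\alpha}\rceil$ and $h=\delta^2$. Let $P_\pm=[-b,b]^d\pm[0,1]\mathbf e_2$. Define $K_\pm$ as the union of the following sets:

- the face $P_\pm\cap\{y_2=\pm(b+1)\}$;
- the plates $P_\pm\cap\{y_1\in\delta\mathbb Z\pm2h\}$;
- for each $i\in\mathbb Z^d$ with $\delta i+[0,\delta]^d\subset S_\pm$, the cube $\delta i+[2h,\delta-4h]^d$ for the sign $+$, or $\delta i+[4h,\delta-2h]^d$ for the sign $-$.

Each cube touches a plate of its own sign, and each plate touches the face of that sign. Hence any two points of $K_\pm$ are joined in $K_\pm$ by a path of length bounded independently of $M$. Also, $\operatorname{dist}(K_+,K_-)\ge2h$. For large $M$, there is $y_*\in K_+$ with $\mathbb B(y_*,h)\subset A$, and there is $y_*\in K_-$ with $\mathbb B(y_*,h)\cap A=\emptyset$.

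Apply Proposition 3 to $K_\pm$ and
$$k_\pm=k\min\big(1,\operatorname{dist}(y,K_\pm^c)/h\big).$$
The constant $k_0$ can be chosen independently of $M$ and $\sigma$, and $k_++k_-\le k\mathbf 1_S$. We obtain controls $u_\pm$ whose regions $\Omega_\pm$ are disjoint. Set $u=u_+-u_-$ and $f=f_A^{u,v}$. If $r<2d$, part (i) gives
$$\|u(t)\|_{L^r}\le2\sqrt{\nu M}\,\big(\|(k(t)\mathbf 1_S)\circ\varphi_t^{-1}\|_{L^r}+\epsilon\big).\tag{14}$$

To estimate $|f(1)-\mathbf 1_B|$ at $\varphi_1(y)$, we distinguish three kinds of points.

1. If $\operatorname{dist}(y,K_\pm^c)\ge h$ for one of the signs, then (2) and part (ii) bound the error by $e^{W-(1+\epsilon)M}$.
2. If $y\notin S$ and $\operatorname{dist}(y,K_+\cup K_-\cup\partial A)=2a\ge2h$, then (3) bounds it by $Ce^W(\sigma/a)^{2d}$. This is integrable at infinity.
3. The remaining points lie in a bounded set, either within $C\delta$ of $\partial A\cup\varphi_1^{-1}(\partial B)$ or within $5h$ of a hyperplane $\{y_i\in\delta\mathbb Z\}$. Their measure is at most $C(\delta^\alpha+h/\delta)\le Ce^{-2qM}$.

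Altogether, with $C$ independent of $M$, $W$ and $\sigma$,
$$e^{qM}\|f(1)-\mathbf 1_B\|_{L^q}^q\le C\big(e^{q(W-\epsilon M)}+e^{W+qM}(\sigma/h)^{2d}+e^{-qM}\big).\tag{15}$$

### Conclusion

*Proof of Theorem 1.* Proposition 1 shows that $\mathcal D$ is a distance.

Fix $v$ and $\epsilon$ as above. Since $|\partial S|=0$, there is a neighborhood $S'$ of $\bar S$ with $\mathcal N_v(\mathbf 1_{S'})<\mathcal N_v(\mu_v)+\epsilon$. Take a nearly optimal function for $\mathcal N_v(\mathbf 1_{S'})$, and mollify its absolute value in $y$ and periodically in $t$. This gives a smooth $\zeta\ge0$ with
$$\int_0^1\zeta\,dt\ge1\ \text{ on }S,\qquad\|\zeta\|_v\le\mathcal N_v(\mu_v)+\epsilon.$$
Use the preceding construction with $k=\sqrt{\zeta+7\epsilon}$. By (4), (7) and (15), the end-point term of $E(u,v)$ tends to zero. By (14),
$$\limsup\rho_\sigma(A,B)\le\|v\|_{\mathcal V}^p+\Lambda\big(\|(\zeta+7\epsilon)\mathbf 1_S\|_v^{1/2}+\epsilon\big)^p.$$
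Letting $\epsilon\to0$ gives $\limsup\rho_\sigma\le\mathcal F(v)$. Bounded vector fields are dense in $\mathcal V$ and $\mathcal F$ is continuous, so $\limsup\rho_\sigma\le\mathcal D(A,B)^p$.

Now let $E(u_\sigma,v_\sigma)-\rho_\sigma\to0$. The energies are bounded, so every sequence $\sigma\to0$ has a subsequence along which $v_\sigma\rightharpoonup v$. Proposition 2 gives
$$\mathcal D(A,B)^p\le\mathcal F(v)\le\liminf E(u_\sigma,v_\sigma)\le\limsup E(u_\sigma,v_\sigma)\le\mathcal D(A,B)^p.$$
Hence $\rho_\sigma\to\mathcal D(A,B)^p$ and $v$ minimizes $\mathcal F$. The lower bounds hold separately for the two running costs, so $\|v_\sigma\|_{\mathcal V}\to\|v\|_{\mathcal V}$. Uniform convexity of $\mathcal V$ then gives strong convergence. ∎

## 5 General exponents

### 5.1 Stability under small normal velocities

We use a special case of Krylov's estimate [10, Theorem 4.3]. Let $X_t$ be $x+\int_0^tb_s\,ds$ plus $\sigma$ times a Brownian motion, where $b$ is bounded and progressively measurable. If $d+1\le r\le\infty$ and $1/p_0+d/r=1$, then every Borel function $g\ge0$ satisfies
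$$\nu^{d/r}\,\mathbb E\int_0^1g(t,X_t)\,dt\le C_d\Big(d\nu+\Big(\mathbb E\int_0^1|b_t|\,dt\Big)^2\Big)^{d/(2r)}\|g\|_{p_0,r}.\tag{16}$$

**Lemma 3.** *Assume (8), and fix $W$ and a shape $A$. Along any sequence for which $\sigma$ and $\|v\|_{\mathcal V}$ are bounded and $\sigma^{-\gamma}\|u\|_{p,r}\to0$, we have*
$$f_A^{u,v}(1)-f_A^{0,v}(1)\to0\quad\text{in }L^1_{\rm loc}.$$

*Proof.* Write $f=f_A^{u,v}$ and $\bar f=f_A^{0,v}$.

*The case $r\le2d$.* Here (8) implies $p,r\ge2$, and $\gamma=1$. Let $\omega=\exp(-\sqrt{1+|x|^2})$, whose first two derivatives are bounded by $C\omega$. Hölder's inequality gives $\nu^{-1}\iint u^2\omega\to0$. Multiplying (1) by $f\omega$ yields
$$\nu\iint|\nabla f|^2\omega\le C+\iint|u||\nabla f|\,\omega.$$
By the Cauchy–Schwarz inequality, the left-hand side is bounded and $\iint|u||\nabla f|\omega\to0$. Kato's inequality gives
$$\frac d{dt}\int|f-\bar f|\,\omega\le C(1+\|v(t)\|_V)\int|f-\bar f|\,\omega+\int|u||\nabla f|\,\omega,$$
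and Gronwall's lemma concludes.

*The case $r>2d$.* Here (8) implies $p\ge p_0$. Let $g$ and $\bar g$ solve (1) with controls $(u,v)$ and $(0,v)$, starting from the same compactly supported Lipschitz function with values in $[0,1]$. The maximum principle bounds $|\nabla\bar g|$ uniformly along the sequence. The difference satisfies
$$\partial_t(g-\bar g)=\nu\Delta(g-\bar g)+(b-v)\cdot\nabla(g-\bar g)+c\,(g-\bar g)+u|\nabla\bar g|,$$
with $|b|\le|u|$ and $|c|\le W$.

Let $X$ be the diffusion starting from $x$ with drift $(b-v)(1-t,\cdot)$. The Feynman–Kac formula holds for bounded measurable coefficients [9, Chapter 2], and gives
$$|g-\bar g|(1,x)\le CQ,\qquad Q=\mathbb E\int_0^1|u|(1-t,X_t)\,dt<\infty.$$
By (16), $Q\le C(1+Q)\sigma^{-2d/r}\|u\|_{p,r}$. Hence $g(1)-\bar g(1)\to0$ uniformly.

Finally, choose such initial data with $g_0^-\le\mathbf 1_A\le g_0^+$. Comparison gives $g^-\le f\le g^+$ and $\bar g^-\le\bar f\le\bar g^+$. Moreover,
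$$\|\bar g^+(1)-\bar g^-(1)\|_{L^1}\le C\|g_0^+-g_0^-\|_{L^1},$$
which can be made arbitrarily small because $|\partial A|=0$. ∎

*Proof of Theorem 3.* (i) The choice $u=0$ and (4) give the upper bound. Nearly optimal controls therefore have bounded energy, so $\|v\|_{\mathcal V}$ is bounded and $\sigma^{-\gamma}\|u\|_{p,r}\to0$. Lemma 3 and (4) give $f_A^{u,v}(1)-\mathbf 1_{\varphi_1^v(A)}\to0$ in $L^q_{\rm loc}$. The sets $\varphi_1^v(A)$ stay in a fixed ball. Hence the end-point term is at least $e^{qM}|\varphi_1^v(A)\triangle B|-o(1)$, which gives the lower bound.

(ii) Use the upper bound construction of Section 4 with $v=0$, $k=2$, $\epsilon=1/7$, and a large fixed number $M'$ in place of $M$. By Proposition 3(i), $\|u\|_{p,r}$ is $O(\sigma)$ if $r<2d$, and $O(\sigma^{2d/r}|\log\sigma|^2)$ otherwise. The running cost therefore tends to zero. By (4) and (15), $\limsup\rho_\sigma\le Ce^{q(M-M')}$. Let $M'\to\infty$. ∎

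*Proof of Theorem 2 when (8) holds.* Suppose that $\rho_\sigma(A,B)=0$. Along a minimizing sequence, $u\to0$, $v\to0$ and $f_A^{u,v}(1)\to f_B^{0,0}(1)$.

For Lipschitz initial data, the maximum principle shows that the solutions with controls $(0,v)$ and $(0,0)$ differ by at most $C\|v\|_{\mathcal V}$. The last paragraph of the proof of Lemma 3 then gives $f_A^{0,v}(1)\to f_A^{0,0}(1)$ in $L^1_{\rm loc}$. Together with Lemma 3, this shows that $g=f_A^{0,0}-f_B^{0,0}$ vanishes at time $1$.

For $t>0$, the function $g$ is a strong $L^2$ solution of $|\partial_tg-\nu\Delta g|\le W|g|$. By backward uniqueness [12], such a solution is zero if it vanishes at the final time. Letting $t\to0$ gives $A=B$. ∎

### 5.2 Vanishing of the discrepancy

From now on, $\sigma$ is fixed, $v=0$, and (8) fails. Thus $\min(p,r)<2$ and $1/p+d/r>1$. The case $r<2$ below uses the absorbing effect of many small holes, as in Cioranescu and Murat [5]. Zero-order effects of concentrated drifts are studied in [4].

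**Lemma 4.** *Let $O$ be a bounded connected open set, $K\subset O$ a compact set, $S\subset O$ an open ball, and $\epsilon\in(0,1)$. There are $T\le\epsilon$ and a bounded function $u_0\ge0$, supported in $[0,T]\times O$ and satisfying $\|u_0\|_{p,r}\le\epsilon$, with the following property. If $|u|=u_0$ and $w$ is a subsolution in $(0,T]\times O$ with $w(0)\le\eta$ on $S$, then $w(T)\le\eta+\epsilon$ on $K$.*

*Proof.* The points of a compact subset of $O$ can be reached from the center of $S$ by paths of bounded length that stay in another compact subset of $O$. We send balls along such paths and apply Lemma 2 with $\omega=1$ and $m=6\log(1/a)$, where $a\to0$. All radii will be at least $a$, so each application of the lemma adds $O(a)$ to the bound on $w$.

*The case $p<2$.* Choose $\lambda>1$ with $\lambda(1/p+d/r-1)>d/r$, and set $h=a^{1/\lambda}$. Take an $h$-net of $K$ with at most $Ch^{-d}$ points. In time $a$, send a ball of radius $2a$ to each of these points, with $u_0=Cm/a$ on the balls. The norm of this control is at most
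$$Cm\,h^{-d/r}a^{1/p+d/r-1}\to0.$$
Then restart the clock and use balls of radius $\sqrt{a^2+t}$ at these points, for $0\le t\le4h^2$, with $u_0=Cm/\sqrt{a^2+t}$. The $p$-th power of the norm is at most $Cm^ph^{2-p}\to0$. At the end, $w\le\eta+O(a)$ on the balls of radius $h$, which cover $K$.

*The case $r<2$.* Fix $s\in(r,2)$ and set $h=a^{1-s/d}$. Choose $\delta>0$ with $3\delta<\operatorname{dist}(K,O^c)$, and $T\le\epsilon$ with $d\nu T/\delta^2\le\epsilon/2$.

During $[0,T/2]$, send a ball of radius $2a$ to each point of $h\mathbb Z^d$ within $2\delta$ of $K$, and hold it there until time $T$. With $u_0=Cm/a$ on the balls,
$$\|u_0(t)\|_{L^r}\le Cma^{-1}(a/h)^{d/r}=Cma^{s/r-1}\to0.$$
During $[T/2,T]$, we have $w\le\eta'=\eta+O(a)$ on the balls of radius $a$ at these points. Also, $\partial_tw\le\nu\Delta w$ in $O$.

Let $Z_0$ be the $h\mathbb Z^d$-periodic solution with mean zero of
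$$-\Delta Z_0=1-\frac{h^d}{|\mathbb B(0,a)|}\sum_{y\in h\mathbb Z^d}\mathbf 1_{\mathbb B(y,a)}.$$
The Green function of the unit torus is bounded by $C|x|^{2-d}(1+|\log|x||)$. Therefore
$$\|Z_0\|_\infty\le Ch^da^{2-d}\log(h/a)=Ca^{2-s}\log(h/a)\to0.$$
Set $\lambda=1/(2\|Z_0\|_\infty)$ and $Z=3/2+\lambda Z_0$. Then $\lambda\to\infty$, $1\le Z\le2$, and $-\Delta Z=\lambda$ outside the balls.

Fix $x_0\in K$ and count time from $T/2$. The function
$$\eta'+e^{-\nu\lambda t/2}Z(x)+(|x-x_0|^2+2d\nu t)/\delta^2$$
is a supersolution of the heat equation outside the balls. It dominates $w$ initially, on $\partial\mathbb B(x_0,\delta)$, and on the small balls that meet $\mathbb B(x_0,\delta)$. Hence the final value of $w$ at $x_0$ is at most $\eta'+2e^{-\nu\lambda T/4}+\epsilon/2$, which is less than $\eta+\epsilon$ for small $a$. ∎

*Proof of Theorem 2 when (8) fails.* Take open balls $O_1\Subset O'$ with $\bar A\cup\bar B\subset O_1$. Let $B'\subset B$ be a finite union of disjoint closed balls. The set $O_2=O'\setminus B'$ is connected because $d\ge2$. Let $K_2\subset O_2$ be compact.

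First use $u=u_0$, as given by Lemma 4 for $O_1$, the compact set $\bar B$, and a ball inside $A$. As $\epsilon\to0$, the resulting state tends to $1$ uniformly on $\bar B$. By Lemma 1, it tends to $0$ uniformly on a fixed ball $S\Subset O'\setminus\bar O_1$.

Next use $u=-u_0$, as given by Lemma 4 for $O_2$, $K_2$ and $S$. This step ends at a time $T\le2\epsilon$, and $f(T)\to0$ on $K_2$. By Lemma 1, $f(T)\to1$ in the interior of $B'$, and $f(T)\to0$ in $L^1$ outside $O'$. Thus
$$\limsup_{\epsilon\to0}\|f(T)-\mathbf 1_B\|_{L^1}\le|B\setminus B'|+|O_2\setminus K_2|.$$
By Vitali's covering theorem and the choice of $K_2$, the right-hand side can be made arbitrarily small.

Set $u=0$ after time $T$. Then
$$\|f(1)-f_B^{0,0}(1)\|_{L^q}^q\le\|f(1)-f_B^{0,0}(1)\|_{L^1}\le e^W\|f(T)-f_B^{0,0}(T)\|_{L^1}.$$
Since $f_B^{0,0}(T)\to\mathbf 1_B$ in $L^1$ and $\|u\|_{p,r}\le2\epsilon$, the infimum of $E$ is zero. ∎

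## 6 Summary

For $2\le p<\infty$ and $2\le r<2d$, in the regime (7), the Allen–Cahn discrepancy converges to the $p$-th power of a metamorphosis distance between shapes of arbitrary topology. Nearly optimal vector fields converge along subsequences to optimal ones. At fixed diffusion, the discrepancy separates shapes exactly when (8) holds. In that case, for fixed $M$ and $W$, the penalty separating free alignment from diffeomorphic alignment has order $\sigma^{-p\min(1,2d/r)}$, up to a logarithm if $r\ge2d$.

Several questions are not settled here. For $r\ge2d$, we have identified neither the exact normalization nor the limit. When $r>2d$, the cost (11) is dominated by the longest branches, which suggests a limit related to branched transport. We have also not treated the sharp-interface limit $W\to\infty$ at fixed $\sigma$, or the existence of minimizers of (5).
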